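\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\R}{\mathbb R}\newcommand{\Z}{\mathbb Z}\newcommand{\Q}{\mathbb Q}
\newcommand{\TT}{\mathbb T}
\newcommand{\cA}{\mathcal A}\newcommand{\cD}{\mathcal D}\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}\newcommand{\cH}{\mathcal H}\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}\newcommand{\cP}{\mathcal P}\newcommand{\cS}{\mathcal S}
\newcommand{\one}{\mathbf 1}\newcommand{\eps}{\varepsilon}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\title{The complexity of stationary quadratic Mean Field Games\\
with non-monotone local couplings}
\author{Claude}
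\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the cost of computing an equilibrium of a stationary Mean Field Game with
quadratic Hamiltonian, positive viscosity and a local coupling that need not be monotone.
For the Achdou--Capuzzo-Dolcetta scheme on the two-dimensional torus, with piecewise
affine couplings and a tolerance written in binary, we prove that finding any solution is
complete for the class $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$. The same problem takes
polynomial time if the coupling is nondecreasing. Hardness holds for affine couplings under
a density constraint, and for couplings with two affine pieces without one. We then turn to
the partial differential equations in dimension at least three, with analytic couplings
given by a list of rational coefficients. There it is CLS-hard to approximate within $1/20$
the cell averages, on a prescribed grid, of the density of any one solution. Unless all of
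CLS can be solved in polynomial time, no numerical method performs either task in
polynomial time for all such couplings.
\end{abstract}

\section{Introduction}
The theory of Mean Field Games (MFG), founded by Lasry and Lions \cite{LL} and by Huang,
Malham\'e and Caines \cite{HMC}, replaces a game among many similar agents by two partial
differential equations. With an ergodic criterion, a quadratic control cost and viscosity
$\nu>0$, an equilibrium on the torus $\TT^n=(\R/\Z)^n$ is a triple $(u,m,\lambda)$ such that
\begin{equation}\label{mfg}
\begin{gathered}
-\nu\Delta u+\tfrac12|\nabla u|^2-\lambda=f(x,m(x)),\qquad
-\nu\Delta m-\operatorname{div}(m\nabla u)=0,\\
m\ge0,\qquad \textstyle\int m=1,\qquad \int u=0 .
\end{gathered}
\end{equation}
The coupling $f$ is \emph{local}: an agent only feels the density at its own position. It
is \emph{monotone} if it is nondecreasing in $m$. Monotonicity expresses aversion to crowds
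and excludes models of aggregation. Hard congestion is modelled by adding a constraint
$m\le d$ and the corresponding pressure.

The standard discretization of \eqref{mfg} is due to Achdou and Capuzzo-Dolcetta \cite{AC},
who obtained a discrete solution from Brouwer's theorem. Brice\~no-Arias, Kalise and Silva
\cite{BKS} gave a second existence proof, by minimizing a potential, which also covers
density constraints. Neither proof needs monotonicity. The globally convergent algorithms of
\cite{BKS}, like those of \cite{BC}, do need it, since they solve a convex problem. For
non-monotone time-dependent potential games, learning procedures are known to converge
locally near stable solutions \cite{BrC,TS}. This raises the question whether the
equilibria, which always exist, can always be computed efficiently.

We give a negative answer, under a standard hypothesis of complexity theory. The two
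existence proofs indicate what to expect. Search problems whose solvability comes from
Brouwer's theorem form the class PPAD, and those whose solvability comes from the descent of
a potential form the class PLS. Their intersection is the class CLS of \cite{DP}, which
captures the search for fixed points of gradient descent \cite{FGHS1}. Its complete problems
are believed to have no polynomial algorithm, and this is a theorem under cryptographic
assumptions \cite{JKKZ}.

Our first main result, Theorem~\ref{t:disc}, concerns the scheme on $\TT^2$ with piecewise
affine couplings and a tolerance written in binary. For every fixed rational $\nu>0$,
finding an approximate solution is CLS-complete. Under a density constraint, hardness already
holds for $f(x,m)=V(x)+a(x)m$. Without a constraint, two affine pieces suffice. For monotone
couplings the problem is polynomial (Proposition~\ref{p:mono}).

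Our second main result, Theorem~\ref{t:cont}, involves neither a discretization nor a demand
for many digits. Let $n\ge3$, and let $f$ be a trigonometric polynomial in $x$ and a
polynomial in $1/(1+m)$, given by its coefficients. It is CLS-hard to find, within $1/20$,
the averages of $m$ over the cells of a given grid, for even one classical solution of
\eqref{mfg}. In both theorems the solver may choose the equilibrium, which need not be stable
or minimize the potential.

The closest earlier result that we know of is by Yardim, Goldman and He \cite{YGH}, who proved
PPAD-completeness for finite-state MFG. In their models the transitions are part of the input,
and rewards or transitions may depend on the whole distribution. CLS-completeness is known
for congestion games with finitely many players \cite{BR,APY}, and for Karush--Kuhn--Tucker
(KKT) points of quadratic programs \cite{FGHS2}, which are our starting point. All these
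problems let the reduction decide which variables interact, and how. In \eqref{mfg},
different points communicate only through fixed differential operators and one mass
constraint. After the Hopf--Cole transformation the operator is the Laplacian, whose
interactions all have the same sign. On $\TT^2$ there is the further difficulty that signals
have to cross.

For the scheme, we use a state whose density is doubled at isolated nodes. In the linearized
equations such a node can be tuned so that two signals cross it independently; this rests on
the positivity of the lattice constant $1-3/\pi$. A small detuning then creates an
interaction of either sign. For the differential equations, both signs are produced by the
mass constraint, which we make linear by tying several potential wells together.

Several ingredients have precedents. Realizing a graph Laplacian by an elliptic operator in
dimension at least three goes back to Colin de Verdi\`ere \cite{CdV}. Reversing the sign of
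interactions through a balance constraint is the device behind the hardness of minimum
bisection \cite{GJS}. Hierarchies of stiff penalties are used in \cite{BR,FGHS2}, and an
encoding near a uniform state is used for markets in \cite{KMN}.

Section~\ref{s:disc} recalls the scheme and proves the upper and lower bounds for it.
Section~\ref{s:cont} treats system \eqref{mfg}. An approximation lemma is proved in the
Appendix.

\section{Discrete MFG and their complexity}\label{s:disc}
Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and
$A[g]=g\cdot Ag$. The letters $c,C$ denote positive constants that do not depend on the
instance and may change from line to line. By $2^{\rm poly}$ we mean a bound whose logarithm
is polynomial in the length of the input.

\subsection{Finite difference scheme}
Let $h=1/N$ with $N\ge3$, let $\Gamma=(\Z/N\Z)^2$, and write $y\sim x$ for nearest neighbours.
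For $U,m\in\R^\Gamma$ set $\Phi(t)=t+\frac12(t^+)^2$ and
\[
H_x(U)=\sum_{y\sim x}\Phi(U_x-U_y),\qquad
B_x(U,m)=\sum_{y\sim x}\big[m_x\Phi'(U_x-U_y)-m_y\Phi'(U_y-U_x)\big].
\]
Each $H_x$ is convex, and $B(U,m)=\nabla_U(m\cdot H(U))$. We also use the graph Laplacian
$(\cL v)_x=\sum_{y\sim x}(v_x-v_y)$. It satisfies $\cL[v]\ge cN^{-2}|v|^2$ if $\sum_xv_x=0$.

If $u=\nu U$, the discrete Hamilton--Jacobi and Fokker--Planck operators of \cite{AC,BKS} for
the quadratic Hamiltonian are $\nu^2h^{-2}H(U)$ and $\nu h^{-2}B(U,m)$. We divide the coupling
and the multipliers by $\nu^2h^{-2}$. The systems in \cite[Theorem 2.1]{BKS} then become
\begin{gather}
H_x(U)-\lambda-p_x=f_x(m_x),\qquad B_x(U,m)=0\qquad(x\in\Gamma),\label{scheme}\\
m\in\cD:=\Big\{0\le m\le d,\ \sum_xm_x=N^2\Big\},\qquad
p_x\le0\ \text{ if }m_x<d_x,\qquad p_x\ge0\ \text{ if }m_x>0.\label{constr}
\end{gather}
Here $d_x\in(0,+\infty]$, $\sum_xd_x>N^2$, and $p$ combines the multipliers of the two bounds
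on $m$. The unconstrained scheme corresponds to $d\equiv+\infty$. Adding a constant to $U$
has no effect. An \emph{$\eps$-solution} satisfies \eqref{constr} exactly, and each equation
in \eqref{scheme} up to an error $\eps$. We consider the following problem.

\medskip\noindent
$(MFG_h)$\quad Given $N$, the bounds $d_x$, continuous piecewise affine functions $f_x$ on
$[0,\infty)$ (as lists of pieces) and $\eps>0$, find a rational $\eps$-solution. All finite
data are rational and written in binary.
\medskip

\noindent For rational $\nu>0$ the rescaling is a polynomial-time equivalence, so the results
below also hold in the original units.

\subsection{Quadratic programs}
A search problem is \emph{CLS-hard} if instances of a CLS-complete problem can be translated
into it, and every valid answer translated back, in polynomial time. We use two theorems of
Fearnley, Goldberg, Hollender and Savani. The first is
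$\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ \cite{FGHS1}. The second \cite{FGHS2} states that
the following problem is CLS-complete.

\medskip\noindent
$(QP)$\quad Given a symmetric $P\in\Q^{k\times k}$ and $b\in\Q^k$, find $x\in[0,1]^k$ with
$(Px+b)_i\ge0$ whenever $x_i<1$, and $(Px+b)_i\le0$ whenever $x_i>0$.
\medskip

\noindent By scaling we assume $\sum|P_{ij}|+\sum|b_i|\le\frac12$. To a \emph{pattern}
$\sigma\in\{0,*,1\}^k$ we associate the linear conditions $0\le x\le1$ and
\[
x_i=0,\ (Px+b)_i\ge0\ \text{ if }\sigma_i=0;\qquad (Px+b)_i=0\ \text{ if }\sigma_i=*;\qquad
x_i=1,\ (Px+b)_i\le0\ \text{ if }\sigma_i=1 .
\]
The smallest possible maximal violation of these conditions is the value of a linear program
of polynomial size. Hence one can compute $\delta=2^{-\rm poly}\le\frac12$ such that, for
every $\sigma$, this value is either zero or larger than $\delta$. Call $\sigma$
\emph{admissible} if some real $x$ violates each condition by at most $\delta$. From an
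admissible pattern, linear programming gives an exact solution of $(QP)$. Both of our
reductions will produce an admissible pattern.

A density constraint is one-sided, so we need a one-sided form of $(QP)$. Put $r=2k$,
$M=2/\delta$ and
\[
W=\begin{pmatrix}I+P/M&I\\ I&I\end{pmatrix},\qquad
\hat b=\begin{pmatrix}b/M-\one\\-\one\end{pmatrix}.
\]
Then $\|W\|\le3$, and $W[z]\ge\frac12|z|^2$ for $z\ge0$.

\begin{lemma}\label{l:lcp}
Let $z=(x,\bar x)\ge0$ and $(w,\bar w)\ge0$ satisfy $x_iw_i=\bar x_i\bar w_i=0$ for all $i$,
and $|Wz+\hat b-(w,\bar w)|_\infty\le M^{-2}$. Set $\sigma_i=0$ if $x_i=0$, $\sigma_i=1$ if
$\bar x_i=0$, and $\sigma_i=*$ otherwise. Then $\sigma$ is well defined and admissible.
\end{lemma}
\begin{proof}
Let $e=x+\bar x-\one$ and $g=Px+b$. Up to errors $M^{-2}$ we have $w=e+g/M$ and $\bar w=e$.
If the largest coordinate $x_i$ exceeds $1$, then $w_i=0$ and
$x_i-1\le e_i\le x_i/(2M)+M^{-2}$. So $|x|_\infty\le2$ and $|g|_\infty\le1$. Since
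$e_i\ge-M^{-2}$, the numbers $x_i,\bar x_i$ are not both zero. Thus one of $w_i,\bar w_i$
vanishes, and $|e_i|\le\delta$. In particular $x_i\le1+\delta$, and $|x_i-1|\le\delta$ if
$\bar x_i=0$. Finally $|g_i-M(w_i-\bar w_i)|\le\delta$, which gives the condition on $g_i$ in
each of the three cases.
\end{proof}

\subsection{Upper bounds}
In this subsection we replace infinite bounds $d_x$ by $N^2+1$, which does not change
\eqref{constr}. Define
\[
\cF(m)=\sum_x\int_0^{m_x}f_x,\qquad \cK(m)=\sup_U\,\{-m\cdot H(U)\}.
\]
The function $\cK$ is nonnegative, convex and lower semicontinuous.

\begin{proposition}\label{p:mono}
If every $f_x$ is nondecreasing, $(MFG_h)$ can be solved in polynomial time. If all slopes
are positive, we can also ensure that the computed $m$ is within $\eps$ of the minimizer of
$\cK+\cF$ on $\cD$, and compute the minimal value within $\eps$.
\end{proposition}
\begin{proof}
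After adding $\eps m/(2N^2)$ to $f_x$ if necessary, and halving $\eps$, we may assume that all
slopes are at least some $\kappa>0$. Consider the convex function
\[
D(U)=\max_{m\in\cD}\{m\cdot H(U)-\cF(m)\}.
\]
The maximizer $m(U)$ is unique and is a $\kappa^{-1}$-Lipschitz function of $H(U)$. It is
computed exactly, with its multipliers $\lambda,p$, by solving one monotone piecewise affine
equation for $\lambda$. These satisfy \eqref{constr} and the first equation of \eqref{scheme}.
Moreover $\nabla D(U)=B(U,m(U))$.

With $m^0=N^2d/\sum_xd_x$ we have
$D(U)\ge\frac12(\min m^0)\cL[U]+U\cdot\cL m^0-\cF(m^0)$. Hence $D$ has a minimizer $U^*$ of
norm at most $2^{\rm poly}$. On balls of such radius, $\nabla D$ is $2^{\rm poly}$-Lipschitz.
The ellipsoid method \cite[Theorem 4.3.13]{GLS} finds $U$ in such a ball with
$D(U)-D(U^*)\le\eps'$, in time polynomial in the input length and $\log(1/\eps')$. Then
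$|\nabla D(U)|^2\le2^{\rm poly}\eps'$, which proves the first claim.

Put $m^*=m(U^*)$. Since $B(U^*,m^*)=0$, the pair $(U^*,m^*)$ is a saddle point of
$m\cdot H(U)-\cF(m)$. So $m^*$ minimizes $\cK+\cF$, with value $-D(U^*)$. By strong concavity
in $m$,
\[
D(U)-\tfrac\kappa2|m(U)-m^*|^2\ge m^*\cdot H(U)-\cF(m^*)\ge D(U^*),
\]
which proves the second claim.
\end{proof}

\begin{proposition}\label{p:cls}
Problem $(MFG_h)$ belongs to $\mathrm{CLS}$.
\end{proposition}
\begin{proof}
Let $\Lambda>0$ be a Lipschitz constant of all the $f_x$. For $\mu$ in the box
$\prod_x[0,d_x]$, let
\[
\Psi(\mu)=\min_{m\in\cD}\big\{\cK(m)+\cF(\mu)+f(\mu)\cdot(m-\mu)+\Lambda|m-\mu|^2\big\},
\]
and let $\cP\mu$ be the minimizer. This is the usual forward--backward step. It amounts to
solving the MFG with the increasing couplings $\tilde f_x(m)=f_x(\mu_x)+2\Lambda(m-\mu_x)$.
By Proposition~\ref{p:mono}, $\cP$ and $\Psi$ can be evaluated to any precision in polynomial
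time. Since $|\tilde f(m)-f(m)|\le3\Lambda|m-\mu|$, the same proposition turns any $\mu$ with
\begin{equation}\label{fix}
|\cP\mu-\mu|\le\eps/(6\Lambda)
\end{equation}
into an $\eps$-solution.

The map $\cP$ is a proximity operator composed with $\mu\mapsto\mu-f(\mu)/(2\Lambda)$. It is
therefore $\frac32$-Lipschitz, and it maps the box into itself. Interpolate its rounded values
on a fine Kuhn triangulation of the box. The resulting map is Lipschitz and exactly computable
in polynomial time. Finding an approximate fixed point of such a map is in PPAD
\cite[Proposition 2.2]{EY}, and hence so is \eqref{fix}.

Next, $\Psi$ is $2^{\rm poly}$-Lipschitz, and
\begin{equation}\label{descent}
\Psi(\cP\mu)\le(\cK+\cF)(\cP\mu)\le\Psi(\mu)-\tfrac\Lambda2|\cP\mu-\mu|^2 .
\end{equation}
Consider the local search problem whose states are the points of a fine grid in the box. The
neighbour of $\mu$ is a rounding of $\cP\mu$, and its cost is a rounding of $\Psi(\mu)$. With
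polynomially many bits of precision, \eqref{descent} shows that every local optimum satisfies
\eqref{fix}. So the problem is also in PLS.
\end{proof}

\begin{remark}\label{r:fptas}
Let $d\equiv+\infty$ and iterate $\cP$ from $\mu\equiv1$, where $\cK=0$. Summing
\eqref{descent} shows that one of the first $j$ steps has mean square residual at most
$36\Lambda\sup_{x,\,m\le N^2}|f_x(m)|/j$ in the first equation of \eqref{scheme}, the other
conditions being exact. The bound has the same form in the original units, for every $\nu>0$.
Theorem~\ref{t:disc} concerns the gap between a cost polynomial in $1/\eps$ and a cost
polynomial in $\log(1/\eps)$.
\end{remark}

\subsection{The linearized scheme}
Let $L=(C_0r)^{20}$, where $C_0$ is a large absolute integer, and put $N=rL$ and
$\zeta=L^{-3/2}$. For $1\le i\le r$, let $Y_i\subset\Gamma$ be the union of the lines $x_1=iL$
and $x_2=iL$, and let $Y=\bigcup_iY_i$. The \emph{terminals} $t_i=(iL,iL)$ form a set $T$. The
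\emph{junctions} $(iL,jL)$, $i\ne j$, form a set $Z$. Define
\[
\omega=\one+\one_Z,\qquad \theta=\frac{N^2}{N^2+\#Z}\in[\tfrac12,1],\qquad
\bar m=\theta\omega,\qquad \bar U=-\one_Z .
\]
Since $\Phi'(1)=2$ and $\Phi'(-1)=\Phi'(0)=1$, we have $B(\bar U,\bar m)=0$. We write
\[
m_x=\bar m_x(1+g_x),\qquad U=\bar U+v,\qquad \textstyle\sum_xv_x=0 .
\]
The mass constraint says that $g\in\cH:=\{g:\omega\cdot g=0\}$.

Let $S$ be the Laplacian of the edges incident to $Z$, so that
$S[g]=\sum_{z\in Z}\sum_{x\sim z}(g_x-g_z)^2$, and let $R=\cL+S$. If $|v|_\infty\le\frac12$,
then
\begin{equation}\label{lin}
\omega_x\big(H_x(U)-H_x(\bar U)\big)=(Rv)_x+O(|v|^2),\qquad
\theta^{-1}B_x(U,m)=(Rg+\cL v)_x+O(|g||v|).
\end{equation}
To see this, take an edge $xz$ with $z\in Z$ and put $s=v_x-v_z$. Then
$\Phi(1+s)-\Phi(1)=2s+s^2/2$ and $2(\Phi(-1-s)-\Phi(-1))=-2s$, while the flux from $x$ to $z$
is $\theta(2(g_x-g_z)+s+g_xs)$. On any other edge $xy$, with $s=v_x-v_y$, we have
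$\Phi(s)=s+O(s^2)$, and the flux is $\theta(g_x-g_y+s+g_xs^+-g_ys^-)$.

Eliminating $v$ from \eqref{lin} leads to the matrix
\[
Q=R\cL^\dagger R=\cL+2S+S\cL^\dagger S ,
\]
where $\cL^\dagger$ is the pseudoinverse. For oriented edges $e=(z,z+j)$ and $e'=(z',z'+j')$,
set $\Theta(e,e')=(\one_{z+j}-\one_z)\cdot\cL^\dagger(\one_{z'+j'}-\one_{z'})$. When $z=z'$,
denote this rational number by $\alpha$ if $j\perp j'$, and by $\beta$ if $j=-j'$.

\begin{lemma}\label{l:lattice}
If $z\neq z'$, then $|\Theta(e,e')|\le C\operatorname{dist}(z,z')^{-2}\log N$. The sum of
$\Theta(e,e')$ over the four edges $e'$ leaving $z$ equals $1$. As $N\to\infty$, we have
$\alpha\to\frac12-\frac1\pi>0$ and $\alpha-\beta\to1-\frac3\pi>0$.
\end{lemma}
\begin{proof}
By Fourier inversion, $\Theta(e,e')=N^{-2}\sum_{\xi\in(2\pi/N)\Gamma}s(\xi)e^{i\xi\cdot(z-z')}$,
where $s(0)=0$ and
\[
s(\xi)=\frac{(e^{i\xi\cdot j}-1)(e^{-i\xi\cdot j'}-1)}{4-2\cos\xi_1-2\cos\xi_2}.
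\]
On $[-\pi,\pi]^2$ we have $|s|\le1$ and $|D^2s|\le C|\xi|^{-2}$. So the absolute values of the
second differences of $s$, with step $2\pi/N$, have sum $O(\log N)$. Summing by parts twice,
in the direction in which $z-z'$ is largest, gives the first claim. The second follows from
$\sum_{j'}(\one_{z+j'}-\one_z)=-\cL\one_z$.

Finally, $\alpha$ and $\beta$ are Riemann sums converging to their analogues on $\Z^2$. There
the effective resistances from the origin to $(1,0)$, $(1,1)$ and $(2,0)$ are $\frac12$,
$\frac2\pi$ and $2-\frac4\pi$, that is, half the values of the potential kernel in
\cite[\S15]{Sp}. Polarization gives $\alpha\to\frac12-\frac1\pi$ and
$\beta\to\frac2\pi-\frac12$.
\end{proof}

The next lemma shows that, by changing only the diagonal of $Q$, we can prescribe all the
interactions between terminals.

\begin{lemma}\label{l:real}
Let $X^*$ be a symmetric rational $r\times r$ matrix with $\|X^*\|\le4$, and let $\eps'>0$.
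One can compute in polynomial time $a\in\Q^\Gamma$, with $|a|_\infty\le N^6$, such that
$\cA=Q+\operatorname{diag}(a)$ has the following properties.
\begin{itemize}
\item[\rm(i)] $\cA[w]\ge N^{-C}|w|^2$ for all $w\in\cH$ vanishing on $T$.
\item[\rm(ii)] The symmetric matrix $\cS$ defined by $\cS[y]=\min\{\cA[g]:g\in\cH,\ g|_T=y\}$
satisfies $\|\cS-\zeta X^*\|\le\eps'$.
\end{itemize}
\end{lemma}
\begin{proof}
For a symmetric matrix $E$ on $\R^Y$, let
$|E|_*=\sup\{|g\cdot Eg'|:|g|_\infty,|g'|_\infty\le1\}$.

\emph{Step 1: crossings.} The form $S\cL^\dagger S[g]$ is the sum of
$\Theta(e,e')(g_{z+j}-g_z)(g_{z'+j'}-g_{z'})$ over pairs of edges leaving junctions. It only
involves $g|_Y$. Let $E_1$ collect the terms with $z\ne z'$. By Lemma~\ref{l:lattice},
$|E_1|_*\le Cr^4L^{-2}\log N$. The nonzero off-diagonal entries of $Q|_{Y\times Y}-E_1$ are:
\begin{itemize}
\item $-1$ between adjacent nodes of $Y\setminus Z$;
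\item $-1-2-1=-4$ between a junction and each of its neighbours;
\item $\alpha$ between perpendicular neighbours of a junction, and $\beta$ between opposite ones.
\end{itemize}
These are exactly the off-diagonal entries of
\[
A^0[g]=\sum_{\substack{\{x,y\}\subset Y\setminus Z\\ x\sim y}}(g_x-g_y)^2
+\sum_{z\in Z}\bigg\{\alpha\Big(\sum_{x\sim z}g_x-\frac4\alpha g_z\Big)^2
+(\alpha-\beta)\sum_{j\in\{(1,0),(0,1)\}}(g_{z+j}-g_{z-j})^2\bigg\}.
\]
Hence $Q|_{Y\times Y}+\operatorname{diag}(a^0)=A^0+E_1$ for a rational $a^0$ with
$|a^0|_\infty\le C$.

For $y\in\R^r$, let $\iota y$ equal $y_i$ on $Y_i\setminus Z$ and $\alpha(y_i+y_j)/2$ at the
junction $(iL,jL)$. Every square in $A^0$ vanishes at $\iota y$, so $A^0\iota y=0$. By
Lemma~\ref{l:lattice}, $\alpha\ge c$ and $\alpha-\beta\ge c$. Each node of $Y_i\setminus Z$ is
joined to $t_i$ by at most $N$ edges or jumps over a junction, and the value at a junction is
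controlled by the square in which it appears. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{gap}
A^0[w]\ge cN^{-1}|w|_\infty^2\qquad\text{if }w\in\R^Y,\ w|_T=0 .
\end{equation}

\emph{Step 2: the nodes outside $Y$.} Fix a node $o$ at distance at least $2$ from $Y$; it will
absorb the mass constraint. Set $a_o=-4$, and $a_x=N^6$ at the other nodes outside $Y$.
Parametrize $g\in\cH$ by $g_Y=g|_Y$ and by its restriction $g'$ to
$\Gamma\setminus(Y\cup\{o\})$. Then $|g_o|\le2N(|g_Y|+|g'|)$. The rows of $Q$ outside $Y$ are
those of $\cL$, so $\cA_{oo}=0$ and $\cA_{ox}=0$ for $x\in Y$. Thus
\[
\cA[g]=\cA|_{Y\times Y}[g_Y]+N^6|g'|^2+O\big(N|g'|(|g_Y|+|g'|)\big),
\]
where the last term is a quadratic form independent of $a|_Y$. Minimizing over $g'$ adds to
$\cA|_{Y\times Y}$ a matrix $E_2$, independent of $a|_Y$, with $\|E_2\|\le CN^{-4}$. So
$E=E_1+E_2$ satisfies $|E|_*\le Cr^4L^{-2}\log N$. This is an arbitrarily small multiple of
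$\zeta$ if $C_0$ is large.

\emph{Step 3: tuning.} For a symmetric $r\times r$ matrix $X$ define the diagonal form
\[
D_X[g]=\frac4{\alpha^2}\sum_{i<j}X_{ij}\,g_{(iL,jL)}^2
+\sum_i\Big(X_{ii}-\sum_{j\ne i}X_{ij}\Big)g_{t_i}^2 .
\]
Then $D_X[\iota y]=X[y]$ and $|D_X|_*\le Cr^2\|X\|$. Take
$\operatorname{diag}(a|_Y)=\operatorname{diag}(a^0)+D_X$ with $\|X\|\le5\zeta$. Since
$N|E+D_X|_*\le Cr^3L^{-1/2}$ is small, \eqref{gap} persists for $A^0+E+D_X$. Together with
Step 2, this proves (i). Moreover
\[
\cS(X)[y]=\min_{w|_T=0}\big\{A^0[w]+(E+D_X)[\iota y+w]\big\},
\]
and the minimizer satisfies $|w|_\infty\le Cr^3L^{-1/2}|y|$. For $X=0$ the minimum equals
$\iota y\cdot E(\iota y+w)$, so $\|\cS(0)\|\le C|E|_*\le\zeta/4$. The derivative of
$\cS(X)[y]$ in a direction $X'$ is
\[
D_{X'}[\iota y+w]=X'[y]+O\big(r^5L^{-1/2}\|X'\|\,|y|^2\big).
\]
Hence $X\mapsto X-\cS(X)+\zeta X^*$ is $\frac1{10}$-Lipschitz on the ball $\|X\|\le5\zeta$, and
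maps it into the ball of radius $\frac{19}4\zeta$. Its fixed point satisfies
$\cS(X)=\zeta X^*$. Each evaluation of this map is rational linear algebra. Iterating it
$O(1+|\log\eps'|)$ times, and rounding after each step, gives (ii).
\end{proof}

Let $\cE y$ denote the minimizer in (ii). By (i), $|\cE y|\le N^C|y|$. For $g\in\cH$,
$y=g|_T$ and $y'\in\R^r$ we have
\begin{equation}\label{schur}
\cE y'\cdot\cA g=y'\cdot\cS y,\qquad \cA[g]\ge\cS[y]+N^{-C}|g-\cE y|^2 .
\end{equation}

\subsection{Completeness of the discrete problem}
We can now prove the first main result.

\begin{theorem}\label{t:disc}
For every fixed rational $\nu>0$, problem $(MFG_h)$ is $\mathrm{CLS}$-complete. It remains
$\mathrm{CLS}$-hard in each of the following cases:
\begin{itemize}
\item[\rm(a)] every $f_x$ is affine and every $d_x$ is finite;
\item[\rm(b)] $d\equiv+\infty$ and every $f_x$ is the maximum of two affine functions.
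\end{itemize}
In both cases the coefficients of the affine functions in \eqref{scheme} may be required to be
at most $N^{10}$ in absolute value.
\end{theorem}
\begin{proof}
Membership is Proposition~\ref{p:cls}. For hardness we start from $(QP)$ and keep the notation
above. Let $\kappa=+\infty$ in case (a) and $\kappa=N^9$ in case (b). Let
$\eta=M^{-2}N^{-C_1}$, with $C_1$ a sufficiently large integer, and let $\eps=\eta^6$. Apply
Lemma~\ref{l:real} with
\[
X^*=(I-\zeta W/\kappa)^{-1}W,\qquad\eps'=\eta^2 .
\]
Then $\|\cS\|\le5\zeta$, and $\cS[s]\ge\zeta|s|^2/4$ for $s\ge0$. Define
$\tilde b,\gamma\in\Q^\Gamma$ by
\[
\tilde b|_T=-\zeta\eta^4(I-\zeta W/\kappa)^{-1}\hat b,\quad \gamma|_T=0,\qquad
\tilde b_x=0,\quad\gamma_x=\eta^3\quad(x\notin T).
\]
With $g_x=m_x/\bar m_x-1$, the two instances are
\begin{align*}
\text{(a)}\quad&f_x(m_x)=H_x(\bar U)+(a_xg_x+\tilde b_x)/\omega_x,&&d_x=\bar m_x(1+\gamma_x);\\
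\text{(b)}\quad&f_x(m_x)=H_x(\bar U)+\big(a_xg_x+\tilde b_x+\kappa(g_x-\gamma_x)^+\big)/\omega_x,
&&d_x=+\infty .
\end{align*}
They have the required form. Let $(U,m,p,\lambda)$ be any $\eps$-solution. Put
$\hat p=\omega p$ in case (a) and $\hat p=\omega p+\kappa(g-\gamma)^+$ in case (b), where
products of vectors are taken pointwise. The first equation of \eqref{scheme} reads, at each
node,
\begin{equation}\label{hj}
\omega\big(H(U)-H(\bar U)\big)=\lambda\omega+ag+\tilde b+\hat p+O(\eps).
\end{equation}
Note that $g_xp_x\ge0$ for all $x$, by \eqref{constr}.

\emph{Step 1: every solution is near $(\bar U,\bar m)$.} By convexity,
$m\cdot(H(U)-H(\bar U))\le B(U,m)\cdot v$. On each edge, the function
$t\mapsto\bar m_x\Phi(t)+\bar m_y\Phi(-t)$ is $\frac12$-strongly convex. Since
$B(\bar U,\bar m)=0$, it follows that $\bar m\cdot(H(U)-H(\bar U))\ge\frac14\cL[v]$. Subtract
the two inequalities, and use \eqref{hj} and $\omega\cdot g=0$. We obtain the Lasry--Lions
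inequality
\begin{equation}\label{LLineq}
\theta\,g\cdot(ag+\tilde b+\hat p)+\tfrac14\cL[v]\le CN\eps(|g|+|v|).
\end{equation}
The relation $\omega\cdot g=0$ also gives $|g|\le4N|g^+|$. In case (a) we have $g\le\eta^3$, so
$|g|\le4N^2\eta^3$, and \eqref{LLineq} then bounds $v$. In case (b),
\[
g\cdot\hat p\ge\kappa|(g-\gamma)^+|^2\ge\tfrac1{32}N^7|g|^2-N^{11}\eta^6,
\]
and the first term on the right dominates $|g\cdot ag|\le N^6|g|^2$. In both cases we conclude
that $|g|+|v|\le N^C\eta^3$. In particular $m>0$, so $p\ge0$ in case (a) and $p=0$ in case (b).

\emph{Step 2: linearization.} By \eqref{lin} and the second equation of \eqref{scheme},
$v=-\cL^\dagger Rg+O(N^C\eta^6)$. Using \eqref{lin} again in \eqref{hj}, we get
\begin{equation}\label{lineq}
\cA g+\tilde b+\hat p+\lambda\omega=O(N^C\eta^6).
\end{equation}
Let $y=g|_T$, $s=y^-$ and $\hat p_T=\hat p|_T$. In both cases
\begin{equation}\label{compl}
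y=\hat p_T/\kappa-s,\qquad s\ge0,\qquad\hat p_T\ge0,\qquad s\cdot\hat p_T=0 .
\end{equation}

\emph{Step 3: $\hat p$ vanishes outside $T$.} We claim that
$\cS[y]+\hat p_T\cdot y\ge\zeta|y|^2/8$. In case (a) this is clear, since $y=-s$. In case (b)
the left side is at least
\[
\tfrac\zeta4|s|^2-10\zeta|s||y^+|+(\kappa-5\zeta)|y^+|^2
\ge\tfrac\zeta8|s|^2+(\kappa-205\zeta)|y^+|^2,
\]
which proves the claim. Now take the scalar product of \eqref{lineq} with $g$. By the claim,
\eqref{schur} and $g_x\hat p_x\ge0$, we obtain $N^{-C}|g|^2\le N^C\eta^4|g|$. Hence
$|g|\le N^C\eta^4<\eta^3$, and so $\hat p=0$ outside $T$.

\emph{Step 4: decoding.} Test \eqref{lineq} with $\cE y'$ for all $y'$. By \eqref{schur} and
$\|\cS-\zeta X^*\|\le\eta^2$,
\[
\zeta X^*y+\tilde b|_T+\hat p_T=O(N^C\eta^6).
\]
Multiply by $I-\zeta W/\kappa$ and substitute \eqref{compl}. The terms containing $1/\kappa$
cancel, and we are left with
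\[
\hat p_T=\zeta Ws+\zeta\eta^4\hat b+O(N^C\eta^6).
\]
Thus $z=s/\eta^4$ and $(w,\bar w)=\hat p_T/(\zeta\eta^4)$ satisfy the hypotheses of
Lemma~\ref{l:lcp}. An admissible pattern is therefore read off from the set of terminals at
which $m\ge\theta$.
\end{proof}

\section{Hardness of the continuous system}\label{s:cont}
We now fix $n\ge3$. Apart from the data $P,b,k,\delta$ of $(QP)$, the notation of this section
is independent of the previous one. A \emph{polynomial coupling} of degree $D$ is a function
\[
f(x,m)=\sum_{j\in\Z^n,\ |j|_\infty\le D}\ \sum_{l=0}^D
\frac{a_{jl}\cos(2\pi j\cdot x)+b_{jl}\sin(2\pi j\cdot x)}{(1+m)^l},
\]
given by the full list of its rational coefficients. It is bounded and analytic on
$\TT^n\times[0,\infty)$.

For a classical solution of \eqref{mfg}, uniqueness of the invariant density shows that $m$ is
proportional to $e^{-u/\nu}$. We divide $f$ and $\lambda$ by $2\nu^2$. Then $\psi=\sqrt m$
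solves
\begin{equation}\label{nls}
-\Delta\psi+\big(f(x,\psi^2)+\lambda\big)\psi=0,\qquad\psi>0,\qquad\textstyle\int\psi^2=1 ,
\end{equation}
and conversely every solution of \eqref{nls} gives one of \eqref{mfg}. For a polynomial
coupling a smooth solution exists: take a nonnegative minimizer of
$\int\big(|\nabla\psi|^2+\int_0^{\psi^2}f(x,s)\,ds\big)dx$ on the unit sphere of $L^2$.

We call a function of one variable \emph{standard} if it is fixed independently of the
instance, can be evaluated to any precision in polynomial time, and has derivatives of order
$j\ge1$ bounded by $C^jj!^2$ (Gevrey class $2$). The cutoffs and diffeomorphisms below are
obtained by gluing explicit functions with the usual smooth step built from $e^{-1/t}$. They
are standard, as are the inverses and compositions of the diffeomorphisms.

\subsection{Networks with a mass constraint}
A \emph{network} has a node set $I\cup I'$ with $\#I=\#I'=\ell$. It has symmetric rational
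weights $w_{ab}\in\{0\}\cup[\frac12,\infty)$, which vanish unless $a$ and $b$ lie on different
sides. Each node carries a function $k_a$ on $[0,\infty)$. These are rational linear
combinations of a fixed finite list of standard functions, each constant near $0$ and near
$\infty$. An \emph{$\eps$-state} is a pair $(\varphi,\lambda)$, with $\varphi_a\ge0$, such that
\begin{equation}\label{net}
\Big|\sum_bw_{ab}(\varphi_a-\varphi_b)+\big(k_a(\varphi_a)+\lambda\big)\varphi_a\Big|\le\eps
\quad\text{for all }a,\qquad
\Big|\frac1{2\ell}\sum_a\varphi_a^2-5\Big|\le\eps .
\end{equation}
Although the weights are nonnegative, networks can encode a matrix $P$ with entries of both
signs.

\begin{proposition}\label{p:net}
From an instance of $(QP)$ one can compute in polynomial time a network, nodes
$a_1,\dots,a_k\in I$ and $\eps\in(0,10^{-3})$ with the following property. For every
$\eps$-state, any numbers $\tilde m_i$ with $|\tilde m_i-\varphi_{a_i}^2/5|\le\frac1{20}+\eps$
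yield an admissible pattern in polynomial time. The weights, the coefficients of the $k_a$ and
$1/\eps$ are at most $2^{C\ell}$ in absolute value.
\end{proposition}
\begin{proof}
We shift the box to $[1,2]^k$, which replaces $b$ by $b'=b-P\one$. Then
$\sum|P_{ij}|+\sum|b'_i|\le1$. We add $2k$ \emph{dummy} variables, on which $P$ and $b'$
vanish, and put $r=3k$. Let $K$ be the least even integer with $2^{1-K}\le\delta$. In this
proof $O^*(t)$ denotes a quantity bounded by $(2^Kr)^Ct$. We take $B=(2^Kr)^{C_1}$,
$A=(2^Kr)^{C_2}$ and $\eps=1/A$, with integers $1\ll C_1\ll C_2$. The exponents hidden in
$O^*$ do not depend on $C_1,C_2$.

\emph{Step 1: the construction.} Fix standard diffeomorphisms $S,R$ of $[0,\infty)$, with
positive derivatives and equal to the identity near $0$ and near $\infty$, such that
$S(\frac32)=\frac32$ and
\[
S(t)=\tfrac{t+1}2\ \text{ on }[0.9,1.4],\qquad S(t)=\tfrac{t+2}2\ \text{ on }[1.6,2.1],\qquad
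R(t)=\sqrt{10t-2t^2}\ \text{ on }[0.9,2.1].
\]
Put $T_{3j}=\mathrm{id}$, $T_{3j+1}=R$ and $T_{3j+2}=S\circ R^{-1}$. For $0\le a<3K$ let
$\Phi_a=T_{a-1}\circ\dots\circ T_0$. If $S^j$ denotes the $j$-th iterate of $S$, then
$\Phi_{3j}=\Phi_{3j+1}=S^j$ and $\Phi_{3j+2}=R\circ S^j$. Define
\[
X=S^{K-1},\qquad Y=\sum_{j=0}^{K-1}S^j,\qquad M=\sum_{a=0}^{3K-1}\Phi_a^2 .
\]
The map $S$ sends $[0.9,2.1]$ into itself, and $2t^2+R(t)^2=10t$ on this interval. Hence
\begin{equation}\label{linmass}
M=10\,Y\ \text{ on }[0.9,2.1],\qquad M(\tfrac32)=15K .
\end{equation}
This identity is what makes the mass constraint linear. For all $t\ge0$ we also have
$Y'\ge\max(1,X')$ and $t\le\frac12M'(t)=O^*(t)$.

The nodes are the pairs $(i,a)$ with $1\le i\le r$ and $0\le a<3K$. The side $I$ consists of
those with $a$ even, so $\ell=3Kr/2$. We put $a_i=(i,0)$. A node is a \emph{signal} node if
$a\not\equiv2\pmod3$. Fix a nondecreasing standard function $\Theta$, equal to $-1$ on
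$[0,0.9]$, to $0$ on $[1,2]$ and to $1$ on $[2.1,\infty)$. Fix a standard $\chi$ with values in
$[0,1]$ and compact support in $(0,\infty)$, equal to $1$ on $[0.9,2.1]$. The expression in
\eqref{net} at the node $(i,a)$ is defined to be
\begin{equation}\label{node}
A\big(T_a(\varphi_{i,a})-\varphi_{i,a+1}\big)
+A\big(T_{a-1}^{-1}(\varphi_{i,a})-\varphi_{i,a-1}\big)+F_{i,a}(\varphi)+\lambda\varphi_{i,a}.
\end{equation}
The first term is omitted if $a=3K-1$, and the second if $a=0$. The quantity $F_{i,a}$ is the
sum of those of the following terms that apply:
\begin{itemize}
\item at a signal node, minus the sum of $\varphi$ over all signal nodes on the other side;
\item if $a=0$, the term $B\varphi_{i,0}\Theta(\varphi_{i,0})$;
\item if $a=3K-3$, the term $\frac12\sum_jP_{ij}\varphi_{j,3K-2}+b_i'\chi(\varphi_{i,a})$;
\item if $a=3K-2$, the term $\frac12\sum_jP_{ij}\varphi_{j,3K-3}$.
\end{itemize}
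Other nodes enter \eqref{node} linearly, and only from the other side. Their coefficients are
symmetric, and each is zero or at most $-\frac34$. The remaining terms depend on
$\varphi_{i,a}$ alone, and are proportional to it near $0$ and near $\infty$. So \eqref{node}
defines a network, with the stated bounds.

\emph{Step 2: elimination of the stiff terms.} Consider an $\eps$-state. The mass condition
gives $\varphi=O^*(1)$, and hence $F=O^*(B)$. Let $e_{i,a}=T_a(\varphi_{i,a})-\varphi_{i,a+1}$.
By the mean value theorem,
\[
T_a^{-1}(\varphi_{i,a+1})-\varphi_{i,a}=-e_{i,a}/T_a'(\xi_{i,a}),\qquad
|\xi_{i,a}-\varphi_{i,a}|\le C|e_{i,a}|.
\]
Multiply \eqref{node} by $\omega_{i,a}=\prod_{a'<a}T'_{a'}(\xi_{i,a'})\in[C^{-K},C^K]$. The two
stiff terms become $A(\omega_{i,a}e_{i,a}-\omega_{i,a-1}e_{i,a-1})$, which telescope. Therefore
\[
\sum_a\omega_{i,a}\big(F_{i,a}+\lambda\varphi_{i,a}\big)=O^*(1/A)\qquad\text{for every }i.
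\]
Some $\varphi_{i,a}$ is at least $1$, so $\lambda=O^*(B)$. The partial sums then give
$e_{i,a}=O^*(B/A)$. With $t_i=\varphi_{i,0}$, it follows that
$\varphi_{i,a}=\Phi_a(t_i)+O^*(B/A)$ and $\omega_{i,a}=\Phi_a'(t_i)+O^*(B/A)$. Put $x_i=X(t_i)$
and $\bar Y=\sum_jY(t_j)$. Each pair $(i,3j),(i,3j+1)$ has one node on each side. The last
display and the mass condition thus become
\begin{gather}
\tfrac\lambda2M'(t_i)+Bt_i\Theta(t_i)
=2Y'(t_i)\bar Y-X'(t_i)\big((Px)_i+b_i'\chi(x_i)\big)+O^*(B^2/A),\label{red}\\
\frac1r\sum_iM(t_i)=15K+O^*(B/A).\label{redmass}
\end{gather}

\emph{Step 3: all $t_i$ lie in $(0.9,2.1)$.} By \eqref{linmass}, \eqref{redmass} and
$M'\ge2t$, we have $\max t_i\ge1.4$ and $\min t_i\le1.6$. In particular $\bar Y\ge1.4$, and so
$|(Px)_i+b_i'\chi(x_i)|\le\bar Y$. The right side of \eqref{red} therefore lies between $1$
and $O^*(1)$. At the smallest $t_i$ we have $\Theta\le0$, so $\lambda>0$. At the largest we
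have $\Theta\ge0$, so $\lambda=O^*(1)$, a bound that no longer involves $B$. If $t_i\le0.9$,
the left side of \eqref{red} is at most $t_i(O^*(1)-B)\le0$. If $t_i\ge2.1$, it is at least
$B$. Both are impossible when $C_1$ is large.

\emph{Step 4: decoding.} Now $\chi(x_i)=1$ and $M'(t_i)=10Y'(t_i)$. With
$\lambda'=5\lambda-2\bar Y$, equation \eqref{red} reads
\[
X'(t_i)(Px+b')_i+Bt_i\Theta(t_i)+\lambda'Y'(t_i)=O^*(B^2/A).
\]
By \eqref{redmass}, the mean of the numbers $Y(t_i)/K$ is $\frac32+O^*(B/A)$. If all dummy
variables had $t_i<1$, this mean would be at most $(2+2.1)/3<1.4$. So some dummy variable has
$\Theta(t_i)\ge0$, and its equation gives $\lambda'\le O^*(B^2/A)$. Likewise, since
$(4+0.9)/3>1.6$, some dummy variable has $t_i\le2$, and $\lambda'\ge-O^*(B^2/A)$. As
$X'\ge C^{-K}$, for large $C_2$ we obtain
\[
(Px+b')_i\ge-\delta\ \text{ if }t_i\le2,\qquad (Px+b')_i\le\delta\ \text{ if }t_i\ge1 .
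\]
By the definition of $S$, we have $|x_i-1|\le\delta$ if $t_i\le1.4$, and $|x_i-2|\le\delta$ if
$t_i\ge1.6$. Since $X$ is increasing, $x_i\in[1-\delta,2+\delta]$ in all cases.

Finally, for $i\le k$ let $\tilde t_i=\sqrt{5\tilde m_i}$. Since $t_i\ge0.9$ and
$|\tilde t_i^2-t_i^2|\le0.26$, we have $|\tilde t_i-t_i|\le0.2$. Set $\sigma_i=0$ if
$\tilde t_i\le1.2$, $\sigma_i=1$ if $\tilde t_i\ge1.8$, and $\sigma_i=*$ otherwise. The point
$(x_i-1)_{i\le k}$ shows that $\sigma$ is admissible.
\end{proof}

\subsection{From networks to differential equations}
On each side of a network, assign to the nodes $a$ the distinct positions
$s_a\in\ell^{-1}\Z/\Z$. For $a\in I$ let
\[
\Omega_a=\{x\in\TT^n:\ |x_1-s_a|\le\tfrac1{2\ell},\ |x_3|\le\tfrac14\}.
\]

\begin{proposition}\label{p:pde}
Consider a network with $\ell\ge2$ whose weights and coefficients are bounded by
$\Lambda\ge2$, and let $\eps\in(0,1)$. One can compute in polynomial time a polynomial coupling
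$f$ with the following property. For every classical solution of \eqref{nls} there is an
$\eps$-state such that, for all $a\in I$, the mean of $\psi^2$ over $\Omega_a$ is within $\eps$
of $\varphi_a^2/5$. The degree of $f$ and $\sup|f|$ are bounded by a polynomial in
$\ell+\log(\Lambda/\eps)$.
\end{proposition}

We first describe the coupling. From now on $O^*(t)$ denotes a quantity bounded by
$(\Lambda\ell)^Ct$, and $\tau=(\eps/(\Lambda\ell))^{C_3}$ with $C_3$ a large integer. Fix an
even standard function $\vartheta$, equal to $1$ on $[-1,1]$, vanishing outside $[-2,2]$, and
nonincreasing on $[0,\infty)$. Identify $\TT$ with $[-\frac12,\frac12]$. Let $G$ and $G_0$ be
the probability densities on $\TT$ proportional to
\[
\tau^{8(1-\vartheta(16\ell t))}\qquad\text{and}\qquad\vartheta(32\ell t),
\]
respectively. Then $G\le8\ell$ everywhere, $G=O^*(\tau^8)$ for $|t|\ge1/(8\ell)$, and $G\ge1$
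on the support of $G_0$. For $a\in I$ and $b\in I'$ set
\begin{gather*}
\rho_a=G(x_1-s_a)G(x_3),\qquad\rho_b=G(x_2-s_b)G(x_3-\tfrac12),\qquad
\rho_{ab}=G(x_1-s_a)G(x_2-s_b),\\
J(t)=G(t-\tfrac14)+G(t+\tfrac14)+\tau,\qquad
\rho=\sum_{a\in I\cup I'}\rho_a+\frac{\tau^2}{2J(x_3)}\sum_{a\in I,\,b\in I'}w_{ab}\,\rho_{ab}.
\end{gather*}
The first sum describes two layers of perpendicular wells. The second joins them by pillars,
each with two bottlenecks, at $x_3=\pm\frac14$. Define the probability densities $\gamma_a$,
$a\in I\cup I'$, like $\rho_a$ but with $G_0$ in place of $G$. Then $\gamma_a=O^*(\rho_a)$. Let
\[
f_0(x,m)=\frac{\Delta\sqrt\rho}{\sqrt\rho}
+\frac{\tau^2}{\rho}\sum_a\gamma_a\,k_a\Big(\sqrt{10\ell\,m/\rho}\Big).
\]
The following lemma is proved in the Appendix.

\begin{lemma}\label{l:approx}
One can compute in polynomial time a polynomial coupling $f$ with $|f-f_0|\le\tau^3$ on
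$\TT^n\times[0,\infty)$. Its degree and $\sup|f|$ are bounded by a polynomial in
$\ell+\log(1/\tau)$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{p:pde}]
Take $f$ from Lemma~\ref{l:approx}, and let $(\psi,\lambda)$ solve \eqref{nls}. Put
$\varphi=\psi\sqrt{10\ell/\rho}$ and $\hat\lambda=\lambda/\tau^2$. Then $\varphi>0$,
$\int\rho\varphi^2=10\ell$, and
\begin{equation}\label{gs}
-\tau^{-2}\operatorname{div}(\rho\nabla\varphi)+\sum_a\gamma_ak_a(\varphi)\varphi
+\big(\hat\lambda+e(x)\big)\rho\varphi=0,\qquad|e|\le\tau .
\end{equation}
Integrating \eqref{gs} gives $\hat\lambda=O^*(1)$. Testing it with $\varphi$ then gives
\begin{equation}\label{energy}
\int\rho|\nabla\varphi|^2=O^*(\tau^2).
\end{equation}

\emph{Step 1: the wells.} Since $G$ is nonincreasing on $[0,\frac12]$, for smooth $v$ and $t$
in this interval we have $G(t)|v(t)-v(0)|^2\le t\int_0^tG|v'|^2$. The same holds on the other
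half of $\TT$. So $G\,dt$ satisfies the Poincar\'e inequality with constant $1$. By
tensorization, so does every product of translates of $G\,dt$ and copies of $dt$. Put
$\varphi_a=\int\varphi\rho_a$. Then $0\le\varphi_a\le\sqrt{10\ell}$, and by \eqref{energy},
\begin{equation}\label{well}
\int(\varphi-\varphi_a)^2\rho_a=O^*(\tau^2).
\end{equation}

\emph{Step 2: the pillars.} Let $a\in I$, $b\in I'$ and $w_{ab}>0$. Let $v_{ab}(t)$ be the mean
of $\varphi$ on the slice $x_3=t$ with respect to the probability density $\rho_{ab}$. By
\eqref{energy}, $\int_\TT|v_{ab}'|^2/J=O^*(1)$. We have $\int J\le3$, and $J=O^*(\tau)$ on
$|t|\le\frac18$. By the Cauchy--Schwarz inequality, the oscillation of $v_{ab}$ is $O^*(1)$ on
$\TT$ and $O^*(\tau^{1/2})$ on $|t|\le\frac18$. Moreover, by \eqref{well},
\[
\int_\TT v_{ab}\,G=\int\varphi\,\rho_a\,G(x_2-s_b)=\varphi_a+O^*(\tau).
\]
The same argument applies near $t=\frac12$. Hence $v_{ab}=O^*(1)$ and
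\begin{equation}\label{ends}
v_{ab}(\pm\tfrac18)=\varphi_a+O^*(\tau^{1/2}),\qquad
v_{ab}(\pm\tfrac38)=\varphi_b+O^*(\tau^{1/2}).
\end{equation}
The Poincar\'e inequality on slices, \eqref{energy} and $\tau^2/J\le\tau$ show that the pillars
contribute $O^*(\tau)$ to $\int\rho\varphi^2$. With \eqref{well} we obtain, for every
measurable set $\Omega$,
\[
10\ell\int_\Omega\psi^2=\int_\Omega\rho\varphi^2=\sum_a\varphi_a^2\int_\Omega\rho_a+O^*(\tau).
\]
The choice $\Omega=\TT^n$ gives the mass condition in \eqref{net}. The choice
$\Omega=\Omega_a$, a set of volume $1/(2\ell)$, gives the claim on the means.

\emph{Step 3: the network equations.} Let $a\in I$; the case of $I'$ is symmetric. Put
$J_0=\int_{1/8}^{3/8}J=1+O^*(\tau)$. Let $\zeta$ be the even Lipschitz function on $\TT$ that
equals $1$ for $|t|\le\frac18$, vanishes for $|t|\ge\frac38$, and satisfies $\zeta'=-J/J_0$ on
$(\frac18,\frac38)$. We test \eqref{gs} with
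\[
\xi(x)=\vartheta\big(4\ell(x_1-s_a)\big)\zeta(x_3),\qquad|\nabla\xi|=O^*(1).
\]
Where $\nabla\xi\ne0$, every well density is $O^*(\tau^8)$, and so is every $\rho_{a'b}$ with
$a'\ne a$. Also, $\nabla\xi=\nabla(\zeta(x_3))$ except where $\rho_{ab}=O^*(\tau^8)$. By the
Cauchy--Schwarz inequality and \eqref{energy}, these parts contribute $O^*(\tau^5)$ to
$\int\rho\nabla\varphi\cdot\nabla\xi$. Hence
\begin{align*}
\tau^{-2}\int\rho\nabla\varphi\cdot\nabla\xi
&=\sum_b\frac{w_{ab}}2\int_\TT\frac{v_{ab}'\,\zeta'}{J}+O^*(\tau^3)\\
&=\sum_b\frac{w_{ab}}{2J_0}\sum_\pm\big(v_{ab}(\pm\tfrac18)-v_{ab}(\pm\tfrac38)\big)+O^*(\tau^3)
=\sum_bw_{ab}(\varphi_a-\varphi_b)+O^*(\tau^{1/2}),
\end{align*}
where we used \eqref{ends}. Next, $\xi=1$ on the support of $\gamma_a$, and $\xi=0$ on the
supports of the other $\gamma_{a'}$. The function $t\mapsto k_a(t)t$ is $O^*(1)$-Lipschitz. By
\eqref{well}, the second term of \eqref{gs} therefore contributes
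$k_a(\varphi_a)\varphi_a+O^*(\tau)$. By Steps 1 and 2, the third contributes
$\hat\lambda\varphi_a+O^*(\tau)$. So $((\varphi_a),\hat\lambda)$ is an
$O^*(\tau^{1/2})$-state, and it suffices to take $C_3$ large.
\end{proof}

\subsection{Computing one digit of an equilibrium}
The two propositions combine to give the second main result.

\begin{theorem}\label{t:cont}
Fix $n\ge3$ and a rational $\nu>0$. The following problem is $\mathrm{CLS}$-hard. Given an
integer $N$ in unary and a polynomial coupling $f$, find $N^n$ rational numbers that, for at
least one classical solution $(u,m,\lambda)$ of \eqref{mfg}, are within $1/20$ of the means of
$m$ over the cubes of the uniform grid of step $1/N$. It remains $\mathrm{CLS}$-hard if the
degree of $f$ and $\sup|f|$ are at most $N^C$, for a suitable $C=C(n,\nu)$.
\end{theorem}
\begin{proof}
Given an instance of $(QP)$, apply Proposition~\ref{p:net} and then Proposition~\ref{p:pde}.
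Multiply the resulting coupling by $2\nu^2$, and take $N=4\ell$. Since
$\log(\Lambda/\eps)\le C\ell$, the degree and the supremum are polynomial in $N$. Each
$\Omega_{a_i}$ is a union of grid cubes. By averaging a valid answer over these cubes, we
obtain the mean of $m$ over $\Omega_{a_i}$ within $1/20$. By Proposition~\ref{p:pde}, these
numbers are within $\frac1{20}+\eps$ of $\varphi_{a_i}^2/5$ for some $\eps$-state.
Proposition~\ref{p:net} turns them into an admissible pattern.
\end{proof}

\begin{remark}
The scaling $(\nu,f,u,\lambda)\mapsto(t\nu,t^2f,tu,t^2\lambda)$ leaves $m$ unchanged. By the
inequalities of Bernstein and Markov, each fixed $C^j$ norm of the couplings above is
polynomial in $N$. Hence the problem is also $\mathrm{CLS}$-hard for couplings with
$\|f\|_{C^j}\le1$, if $\nu$ is part of the input and $1/\nu$ is bounded by a polynomial in $N$.
By \eqref{nls}, the theorem applies equally to positive standing waves of prescribed mass for
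the corresponding nonlinear Schr\"odinger equations.
\end{remark}

\paragraph{Concluding Remarks.} Monotonicity can be dropped from the existence theory of
stationary MFG with local couplings, but not from their polynomial-time solution, unless all of
CLS is polynomial. These are worst-case statements. The hard couplings are finely tuned, and
Remark~\ref{r:fptas} shows that moderately small residuals in the scheme remain accessible.
Theorem~\ref{t:cont} is compatible with this, because it asks for proximity to an exact
solution. We have treated only the quadratic Hamiltonian. For the differential equations we
have proved hardness without a matching upper bound, and the case $n=2$ remains open: the
crossings of Section~\ref{s:disc} occur at the scale of the grid, and those of
Section~\ref{s:cont} use a third dimension.

\section*{Appendix}
\subsection*{Proof of Lemma~\ref{l:approx}}
\begin{proof}
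Call a function \emph{tame} if its derivatives of each order $j\ge0$ are bounded by
$Q^{j+1}j!^2$, with $Q$ polynomial in $\ell+\log(1/\tau)$. Sums of polynomially many tame
functions are tame. By the formulas of Leibniz and Fa\`a di Bruno, tameness is also preserved
by a bounded number of differentiations, products and compositions. For the outer function of a
composition, the bounds are only needed on the range of the inner one.

The functions $G$, $G_0$ and $\log G$ are tame. Let $E(z)=\log\sum_ie^{z_i}$. For real $z$, the
function $z'\mapsto E(z+z')-E(z)$ is holomorphic on $|z'|_\infty<1$ and bounded there by an
absolute constant. By Cauchy's estimates, the derivatives of $E$ of order $j\ge1$ are bounded
by $C^jj!$. Composing with $E$ shows first that $\log J$ is tame, and then that $\log\rho$ is
tame. Hence so is
\[
\Delta\sqrt\rho/\sqrt\rho=\tfrac12\Delta\log\rho+\tfrac14|\nabla\log\rho|^2 .
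\]

Now use the variable $s=1/(1+m)\in(0,1]$. On the support of $\gamma_a$ we have
$1\le\rho\le C\ell^3$. Each standard function appearing in $k_a$ is constant near $0$, so it
remains in Gevrey class $2$ after composition with the square root. It is also constant near
$\infty$, so $f_0$ does not depend on $s$ for $s\le c\ell^{-2}$. Finally, $\tau^2\Lambda\le1$.
Thus $f_0$ is a tame function of $(x,s)\in\TT^n\times[0,1]$. The substitution
$s=(1+\cos2\pi y)/2$ gives a tame function $\tilde f$ on $\TT^{n+1}$, which is even in $y$.

Integrating by parts $j$ times, and optimizing over $j$, bounds the Fourier coefficient of
$\tilde f$ at the frequency $\xi$ by $CQ\exp(-c\sqrt{|\xi|/Q})$. Consider the trigonometric
interpolant of $\tilde f$ on the uniform grid with $2D+1$ points per side. Its error is at most
twice the sum of these bounds over $|\xi|_\infty>D$. This is less than $\tau^3/2$ for some $D$
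polynomial in $Q+\log(1/\tau)$. The interpolant is even in $y$, so it is a polynomial of degree
at most $D$ in $s$. The conversion uses Chebyshev polynomials, whose coefficients are integers
with $O(D)$ bits.

The normalizing integrals of $G$ and $G_0$ are computed to any precision in polynomial time by
the trapezoidal rule, by the same Fourier estimate. All other operations defining $f_0$ are
explicit, and involve only numbers and denominators of size $2^{\pm\rm poly}$. So the
coefficients of the interpolant can be rounded in polynomial time to rationals, with a total
error of at most $\tau^3/2$. The resulting coupling satisfies $|f-f_0|\le\tau^3$ and
$\sup|f|\le Q+1$.
\end{proof}
\end{document}
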